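# COMPUTATIONAL BOUNDS FOR SPARSE MODELS WITH EXCHANGEABLE COVARIATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dependence between covariates enters sample complexity bounds for support recovery as a penalty. We ask what symmetric dependence does to the cost of decoding. We consider $N$ exchangeable covariates on $q$ letters and a finite-valued outcome that depends on a fixed number $K$ of them through a known channel. Cost is measured in the statistical query model.

For each channel we find the least exponent of $N$ that any exchangeable law permits. Quantized equicorrelated Gaussian covariates with any fixed correlation $\rho\in(0,1)$ attain it for all channels at once. For a fixed mixture of fully supported i.i.d. laws, the hardest symmetric channel has exponent $K/\hat\alpha+O(q)$, where $\hat\alpha$ is the Waldschmidt constant of the set of components.

We then let $\rho=N^{-a}$ with $0<a<1$. With two quantization levels, the hardest symmetric channel has exponent $1+a(K-1)$. With three levels and generic thresholds, the exponent is $(\sigma(a)+o(1))K$ for large $K$, where $\sqrt a\le\sigma(a)\le\sqrt{a/(1-a)}$. We determine $\sigma$ for $a\ge1/7$, where its graph contains an infinite Fibonacci staircase.

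***Index Terms***: Sparse signal processing, compressive sensing, exchangeability, statistical queries, polynomial interpolation

## 1. INTRODUCTION

Many inference tasks reduce to finding the few variables, among a great many, that drive a response. Aksoylar, Atia and Saligrama [1] study such tasks through the model

$$P(Y|X)=P(Y|X_S),\qquad |S|=K\ll N,\tag{1}$$

with exchangeable covariates $X=(X_1,\dots,X_N)$. In their sample bound, dependence subtracts a term from the mutual information. Their compressive sensing (CS) results accordingly require the correlation $\rho$ between sensing columns to be small.

The decoder of [1] examines all $\binom NK$ sets. For i.i.d. covariates, noisy parity shows that statistical query (SQ) decoders cannot do better in general [2]. Dependence changes this. The rows of an exchangeable matrix can have different compositions, and the response of the outcome to composition can expose individual salient covariates. Our question is how much of the search symmetric dependence can remove, and how much dependence this takes.

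The sample complexity of (1) has since been refined for dependent covariates [3] and for growing sparsity [4]. On the computational side, two works are closest to ours.

- Joshi, Misiakiewicz and Srebro [5] characterize SQ complexity under a product distribution by a leap exponent. Our Theorem 3.1 adapts their result to mixtures.
- Arpe and Mossel [6] learn noiseless Boolean functions from $m$ differently biased sources with exponent $\lceil K/m\rceil$, by counting the roots of a derivative of the mean response. We take the use of that polynomial from them. They treat binary covariates and prove upper bounds.

It is also known that perturbing the law of each coordinate separately makes sparse functions easy to learn [7, 8]. Such designs are not exchangeable, and we show that exchangeable ones are weaker for noisy channels.

We give three answers, all for fixed $K$ and finite alphabets.

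1. We determine the best SQ exponent of every channel over all exchangeable laws, including laws that are not mixtures. The design of [1], once quantized, attains it.
2. For a given mixture, we determine the worst exponent of a symmetric channel up to an additive term independent of $K$. For $m\ge9$ generic ternary components it is $K/\sqrt m+O(1)$, by the recent proof of Nagata's conjecture [9, 10].
3. For Gaussian designs with vanishing correlation, we show that the same exponent is governed by a weighted order of vanishing along a transcendental curve.

The lower bounds apply to SQ decoders only. Other techniques, such as fast matrix multiplication [11], can give smaller running times.

Section 2 describes the model. Section 3 treats general channels and laws, Section 4 treats correlated sensing matrices, and Section 5 concludes. All proofs are in the supplementary notes after the references.

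## 2. PROBLEM SETUP

Covariates take values in $\mathcal X=\{1,\dots,q\}$, with $q\ge2$, and outcomes in a finite set $\mathcal Y$. A *channel* $W(y|x_1,\dots,x_K)$ is always assumed to depend on each of its inputs. It is *symmetric* if it is invariant under permuting them.

A tuple $s$ of $K$ distinct indices is drawn uniformly, and $S$ is its underlying set. Samples $(X,Y)$ are i.i.d. given $s$, with $Y\sim W(\cdot|X_s)$. The unknown order of $s$ plays the role of the latent variable $\beta_S$ of [1]. The decoder knows $W$ and the law of $X$. The channel is fixed as $N\to\infty$, and implied constants may depend on everything except $N$.

A statistical query [12] is a function $\psi(X,Y)\in[-1,1]$ with a tolerance $\tau\in(0,1]$. The answer is any number within $\tau$ of $E\psi$. Decoders may be adaptive and randomized, and must work for all valid answers. The *cost* of a decoder is the largest value of $\sum_i\tau_i^{-2}$ over its runs. For equal tolerances this is the measure used in [5].

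Apart from Theorem 3.2(a), we consider covariates that are i.i.d. given a random law $\theta$, drawn afresh for each row. There are two regimes.

**(F) Fixed mixture.** The distribution of $\theta$ does not depend on $N$, and almost surely $\theta$ charges every letter. We write $\mathcal Z$ for its support in the simplex.

**(G) Vanishing Gaussian correlation.** Let $G_0,\dots,G_N$ be independent standard Gaussians, and set

$$X_n=Q(G_n+\lambda G_0),\qquad\lambda=\sqrt{\rho/(1-\rho)},\tag{2}$$

where $Q$ quantizes at fixed thresholds $t_1<\dots<t_{q-1}$. Before quantization, the entries have correlation $\rho$. Here $\theta=\gamma(\lambda G_0)$, where $\gamma(z)$ is the law with cumulative probabilities $\Phi(t_i-z)$. We take $\rho=N^{-a}$ with $0<a<1$. With $\rho$ fixed, (2) is instead a case of (F).

Polynomials on the simplex are polynomials in $q-1$ affine coordinates. For such a polynomial $P$, define $d(P)\in[0,\infty]$ as follows.

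- In (F), $d(P)=\infty$ if $P$ vanishes on $\mathcal Z$, and $d(P)=0$ otherwise.
- In (G), $d(P)$ is $a$ times the order of vanishing of $P(\gamma(z))$ at $z=0$.

In both regimes $E[P(\theta)^2]=O(N^{-d(P)})$, with $N^{-\infty}=0$.

We identify a letter with its point mass and extend $W$ multilinearly to signed measures. For disjoint $A,B\subseteq[K]$, let $H^{x,y}_{A,B}(\mu)$ be the value of $W(y|\cdot)$ when input $k$ is $x_k$ for $k\in B$, is $x_k-\mu$ for $k\in A$, and is $\mu$ otherwise. This is a polynomial in $\mu$ of degree at most $K$. For every $B$ and $\mu$,

$$W(y|x)=\sum_{A\subseteq[K]\setminus B}H^{x,y}_{A,B}(\mu).\tag{3}$$

## 3. CONDITIONS FOR EFFICIENT RECOVERY

### 3.1. Cost under a given law

Define the exponent

$$e(W)=\max_{B\subsetneq[K]}\ \min_{A\ne\emptyset,\,x,\,y}\Big\{|A|+d\big(H^{x,y}_{A,B}\big)\Big\}.\tag{4}$$

By (3), $1\le e(W)\le K$.

**Theorem 3.1** *In regimes (F) and (G), every SQ decoder that finds $S$ with probability at least $1/2$ has cost $\Omega(N^{e(W)})$. Some decoder of cost $O(N^{e(W)})$ succeeds with probability tending to one. It can be run on samples in time $O(N^{e(W)}\log N)$. It uses $O(\log N)$ samples in (F) and $O(N^{e(W)-1}\log N)$ samples in (G).*

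In (4), $B$ represents the inputs already found. Locating a further group $A$ takes $N^{|A|}$ tests, and each test needs about $N^d$ samples. The decoder takes the cheapest step available, and the hardest stage sets the cost.

### 3.2. Cost under the best exchangeable law

Let $W_C$ be the average of $W$ over all permutations of the inputs outside $C$. For $B\subsetneq[K]$, let $r(B)$ be the least size of a nonempty set $A\subseteq[K]\setminus B$ such that $W_{A\cup B}$ depends on some input outside $B$. Put

$$e_*(W)=\max_{B\subsetneq[K]}r(B).$$

This number does not involve the covariate distribution.

**Theorem 3.2**

*(a) For every exchangeable law on $\mathcal X^N$, possibly depending on $N$, an SQ decoder with success probability at least $1/2$ has cost $\Omega(N^{e_*(W)})$. The implied constant depends only on $K$ and $|\mathcal Y|$.*

*(b) In regime (F), if no nonzero polynomial of degree at most $K$ vanishes on $\mathcal Z$, then $e(W)=e_*(W)$ for every channel with $K$ inputs.*

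*(c) In regime (F), if some nonzero polynomial vanishes on $\mathcal Z$, then $e(W)>e_*(W)$ for some $K$ and $W$.*

Thus a mixture has the optimal exponent for all channels exactly when its support is Zariski dense.

The worst case of $e_*$ depends on how many inputs play the same role. Suppose the inputs are divided into classes, for instance by the value of their coefficient in $\beta_S$.

**Theorem 3.3** *Fix a partition of the inputs whose largest class has size $K_1$. Over channels invariant under permutations within classes,*

$$\max_We_*(W)=\max\big\{1,\ K-\max(K_1,\lceil K/q\rceil)\big\}.$$

Exchangeable dependence can therefore make every symmetric channel decodable in nearly linear time. Without symmetry, the worst exponent falls only to $K-\lceil K/q\rceil$ for $K\ge2$.

### 3.3. Symmetric channels

Let $e_{\rm sym}(K)$ be the largest value of $e(W)$ over symmetric channels with $K$ inputs. For a nonconstant polynomial $F$, define

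$$\omega(F)=\min\{k+d(P):\ k\ge1,\ P\text{ a partial derivative of }F\text{ of order }k\}.$$

**Lemma 3.1** *In regimes (F) and (G), $e_{\rm sym}(K)=\max\{\omega(F):1\le\deg F\le K\}$. A channel with binary output attains the maximum.*

Suppose that $\mathcal Z$ is not Zariski dense. Let $\alpha_r$ be the least degree of a nonzero polynomial vanishing to order at least $r$ at each point of $\mathcal Z$. By subadditivity,

$$\hat\alpha=\lim_{r\to\infty}\alpha_r/r=\inf_r\alpha_r/r$$

exists. It is called the *Waldschmidt constant* of $\mathcal Z$.

**Theorem 3.4** *In regime (F), $e_{\rm sym}(K)=1$ if $\mathcal Z$ is Zariski dense. Otherwise*

$$\lfloor K/\hat\alpha\rfloor-q+2\ \le\ e_{\rm sym}(K)\ \le\ 1+(K-1)/\hat\alpha.$$

For $m$ binary components, $\hat\alpha=m$, in agreement with [6]. On larger alphabets the positions of the components matter. For example, any infinite family of Binomial$(2,p)$ laws lies on an irreducible conic. It has $\hat\alpha=2$, so it only halves the exponent.

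For $m$ very general points of the complex plane, the values of $\hat\alpha$ for $m\le9$ are classical [13]. For $m\ge10$, Nagata's conjecture states that a curve of degree $D$ has total multiplicity less than $D\sqrt m$ at these points. It is proved in the preprint [9] (see also [10]), which we use only for the case $m\ge10$ below.

**Corollary 3.1** *In regime (F), let $q=3$ and $|\mathcal Z|=m$. For almost every choice of the components, $|e_{\rm sym}(K)-c_mK|<2$ for all $K$, with $c_m$ as in Table 1.*

**Table 1.** Exponent per salient covariate for ternary mixtures

| $m$ | 1, 2 | 3 | 4, 5 | 6 | 7 | 8 | $\ge9$ |
|---|---|---|---|---|---|---|---|
| $c_m$ | $1$ | $2/3$ | $1/2$ | $5/12$ | $8/21$ | $17/48$ | $1/\sqrt m$ |

## 4. APPLICATIONS TO CS MODELS

We now use (2) as a sensing matrix. As in [1], take $\beta\in\{0,1\}^N$. Assign real levels to the letters so that a sum of $K$ levels determines how often each occurs. The sets $\{0,1\}$ and $\{0,1,\sqrt2\}$ are examples.

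Symmetric channels are then exactly the models in which $Y$ is a noisy quantization of $\langle X,\beta\rangle$ by an arbitrary, possibly non-monotone, quantizer. By Lemma 3.1, $e_{\rm sym}(K)$ is the exponent of the hardest such 1-bit model.

### 4.1. Sensing with fixed correlation

**Lemma 4.1** *No nonzero polynomial vanishes on an arc of $\gamma$.*

Together with Theorem 3.2, this gives the following.

**Theorem 4.1** *For the design (2) with any thresholds and any fixed $\rho\in(0,1)$, every channel has $e(W)=e_*(W)$. In particular, every symmetric channel can be decoded from $O(\log N)$ measurements in time $O(N\log N)$.*

At $\rho=0$, in contrast, $e_{\rm sym}(K)=K$. To see this, apply Lemma 3.1 to the $K$-th power of a nonzero affine function vanishing at $\gamma(0)$.

### 4.2. Sensing with vanishing correlation

Regime (G) describes the transition between these two exponents. Let $g_0=g_1=1$ and $g_{n+1}=3g_n-g_{n-1}$, giving the Fibonacci numbers $1,1,2,5,13,\dots$. Let $\varphi$ be the golden ratio.

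**Theorem 4.2** *Consider regime (G), with $\rho=N^{-a}$ and $0<a<1$.*

*(a) If $q=2$, then $e_{\rm sym}(K)=1+a(K-1)$.*

*(b) If $q=3$, then $\sigma(a)=\lim_{K\to\infty}e_{\rm sym}(K)/K$ exists. Fix the gap $t_2-t_1$. For all but countably many $t_1$, and all $a$,*

$$\sqrt a\ \le\ \sigma(a)\ \le\ \sqrt{a/(1-a)},\tag{5}$$

*and $\sigma(1/k^2)=1/k$ for integers $k\ge2$. For the same thresholds,*

$$\sigma(a)=\begin{cases}\min(g_{n-1},\,a\,g_{n+1})/g_n,&(g_n/g_{n+1})^2\le a\le(g_{n-1}/g_n)^2,\ n\ge1,\\[2pt](1+a)/3,&1/7\le a\le\varphi^{-4}.\end{cases}\tag{6}$$

**Table 2.** The first steps of (6)

| $a$ | $[\frac12,1)$ | $[\frac14,\frac12]$ | $[\frac15,\frac14]$ | $[\frac4{25},\frac15]$ | $[\frac2{13},\frac4{25}]$ | $[\frac{25}{169},\frac2{13}]$ |
|---|---|---|---|---|---|---|
| $\sigma(a)$ | $1$ | $2a$ | $1/2$ | $5a/2$ | $2/5$ | $13a/5$ |

Intuitively, the common factor moves the row composition a short distance along $\gamma$. A channel stays hard if a level set of its mean response follows that arc closely. The tangent line gives the first two columns of Table 2, and the osculating conic gives the next two.

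With two levels and $K\ge2$, every $a<1$ lowers the worst exponent. With three levels there is no gain until $a<1/2$, and there are infinitely many further intervals on which stronger correlation leaves $\sigma$ unchanged.

The staircase itself was found by McDuff and Schlenk for symplectic embeddings [14], and by Dumnicki et al. for valuations of the plane [15]. We obtain (6) by reducing the decoding problem to [15].

## 5. CONCLUSIONS

For fixed $K$ and finite alphabets, the SQ exponent that exchangeable dependence can achieve is determined by the partial symmetrizations of the channel. Quantized equicorrelated Gaussian columns achieve it at any fixed $\rho\in(0,1)$. With fewer components or vanishing correlation, the worst symmetric exponent is determined by a polynomial interpolation problem.

Our decoders do not attain the optimal constant in the number of samples, and their constants may grow quickly with $K$ and $q$. For $a<1/7$, we have determined $\sigma(a)$ only at reciprocals of squares. Elsewhere in that range, (5) leaves a factor of $(1-a)^{-1/2}$.

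## SUPPLEMENTARY NOTES

### A. A lower bound lemma

The following is a variant of the correlation argument of [2]. Fix $B\subsetneq[K]$ and the indices $s_B$. Let $\mathcal S$ be the set of tuples extending $s_B$. The *overlap* of $s,s'\in\mathcal S$ is the number of indices outside $s_B$ that occur in both. Put

$$\Gamma(s,s')=\sum_yE\big[W(y|X_s)W(y|X_{s'})\big]\in[0,1].$$

By exchangeability, the choice of $s_B$ is immaterial.

**Lemma A.1** *Suppose there is $c_0$, possibly depending on $N$, such that $|\Gamma(s,s')-c_0|=O(N^{k-e})$ for every $k\ge0$ and all pairs of overlap $k$. Then success probability $1/2$ requires cost $\Omega(N^e)$.*

*Proof.* Given $s$, a fraction $O(N^{-k})$ of the tuples have overlap $k$ with it. The symmetric matrix with entries $\Gamma(s,s')-c_0$ therefore has absolute row sums, and hence operator norm, $O(|\mathcal S|N^{-e})$.

For a query $\psi$, let $\bar\psi$ be the average of $E_s\psi$ over $\mathcal S$, and let $h(s)=E_s\psi-\bar\psi$. Since $\sum_sh(s)=0$, Cauchy–Schwarz gives

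$$\|h\|^4=\Big(\sum_yE\Big[\psi(X,y)\sum_sh(s)W(y|X_s)\Big]\Big)^2\le|\mathcal Y|\,h^{\mathsf T}\Gamma h=O(|\mathcal S|N^{-e})\|h\|^2.$$

By Chebyshev's inequality, the answer $\bar\psi$ is invalid for a fraction $O(N^{-e}\tau^{-2})$ of $\mathcal S$.

Let the oracle answer $\bar\psi$ whenever this is valid. Fix the coins of a decoder of cost $M$, and follow the run in which every answer is $\bar\psi$, stopping it before its cost exceeds $M$. This is the actual run for all but a fraction $O(MN^{-e})$ of $\mathcal S$. Its output is correct for at most $K!$ tuples. Averaging over the coins and $s_B$, the success probability is $O(MN^{-e})+o(1)$. ∎

### B. Proof of Theorem 3.1

*Lower bound.* Let $B$ attain $e=e(W)$. Expand both factors of $\Gamma(s,s')$ by (3), with $\mu=\theta$. Given $\theta$, the term indexed by $A$ has mean zero in each input belonging to $A$. Hence only pairs $A,A'$ with $s(A)=s'(A')$ contribute.

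The pair $A=A'=\emptyset$ contributes a number $c_0$ independent of $s,s'$. At overlap $k$, every other contributing pair has $1\le|A|=|A'|\le k$. By (4), both its factors have second moment $O(N^{k-e})$. Cauchy–Schwarz and Lemma A.1 give the bound.

*Decoder.* Set aside $K+\lceil N/\ln N\rceil$ random columns. They avoid $S$ with probability $1-o(1)$, and we condition on this. Call $K$ of them $p_1,\dots,p_K$. Let $\hat\theta$ be the empirical law of a row on the others.

Suppose $n_1,\dots,n_j\in S$ have been found, with $j<K$. For each $1\le k\le\min(e,K-j)$ and all distinct unused columns $m_1,\dots,m_k$, make the queries

$$\pi(\hat\theta)\,\mathbb 1\{Y=y\}\prod_{i\le j}\mathbb 1\{X_{n_i}=b_i\}\prod_{l\le k}\big(\mathbb 1\{X_{m_l}=u_l\}-\mathbb 1\{X_{p_l}=u_l\}\big).$$

Here $y,b,u$ take all values, and $\pi$ ranges over a finite list given below.

If some $m_l\notin S$, then given $\theta$ its factor is centered and independent of the others. The query then has mean exactly zero.

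Otherwise, let $B$ and $A$ be the inputs occupied by the $n_i$ and the $m_l$, and let $x=(b,u)$. Weighting $\theta$ by $\mathbb 1\{\cdot=u_l\}-\theta(u_l)$ gives the signed measure $\theta(u_l)(u_l-\theta)$. The mean of the query is therefore

$$E\Big[\pi(\hat\theta)\,H^{x,y}_{A,B}(\theta)\prod_{l\in A\cup B}\theta(x_l)\Big].\tag{7}$$

By (4), some choice of $A,x,y$ gives a polynomial $H$ with $d(H)\le e-|A|$.

In (F), let the list consist of the signs of all the polynomials $H^{x,y}_{A,B}$. We have $\hat\theta\to\theta$ in probability. For $\pi=\operatorname{sgn}H$, (7) thus tends to $E[|H(\theta)|\prod\theta(x_l)]>0$. Use a sufficiently small constant tolerance.

In (G), let the list consist of $1$ and $\operatorname{sgn}(\Phi(t_1)-\hat\theta(1))$. The latter equals $\operatorname{sgn}G_0$ with probability $1-o(1)$, because $\lambda^2N/\ln N\to\infty$. At $\theta=\gamma(z)$, the factor multiplying $\pi$ in (7) is $cz^\nu+O(z^{\nu+1})$, where $c\ne0$ and $a\nu=d(H)$. It is also $O(|z|^\nu)$ on all of $\mathbb R$.

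Take $\pi=1$ for even $\nu$ and the sign for odd $\nu$. Dominated convergence shows that (7) equals $\lambda^\nu(cE|G_0|^\nu+o(1))$. Use tolerance $c'N^{-(e-k)/2}$ for $k$-tuples, with $c'$ small.

In either regime, accept a tuple when an answer exceeds its tolerance in absolute value. Accepted tuples lie in $S$. At least one is accepted, since some mean exceeds twice the tolerance in absolute value. There are at most $K$ rounds, each of cost $O(N^e)$.

Only polynomially many queries can arise over all possible runs. By Hoeffding's inequality, averages over $O(\tau^{-2}\log N)$ rows answer all of them validly with probability $1-o(1)$. Computing $\hat\theta$ takes time $O(N)$ per row, after which a query takes constant time per row. This gives the stated time and sample bounds. ∎

### C. Proof of Theorem 3.2

We use two facts.

First, the map $f\mapsto E_{\mu^{\otimes n}}f$ is a bijection from symmetric functions on $\mathcal X^n$ to polynomials of degree at most $n$ on the simplex, and it preserves constants. Indeed, it sends the indicators of types to the Bernstein basis.

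Second, if $r(B)\ge2$, then

$$W_{A\cup B}=W_B\text{ depends only on }x_B\quad\text{whenever }|A|<r(B).\tag{8}$$

For nonempty $A$, the channel $W_{A\cup B}$ depends only on $x_B$ by definition. It therefore equals its own symmetrization outside $B$, which is $W_B$. The empty case follows.

(a) Choose $B$ with $r(B)=e_*$. By exchangeability, all pairs of overlap zero have the same value $c_0$ of $\Gamma$.

Suppose $e_*\ge2$ and the overlap of $s,s'$ is less than $e_*$. Permuting the columns that occur in $s$ but not in $s'$ preserves both the law of $X$ and $W(y|X_{s'})$. Averaging over these permutations and applying (8) gives

$$\Gamma(s,s')=\sum_yE\big[W_B(y|X_{s_B})\,W(y|X_{s'})\big].$$

The right side does not depend on $s$, so it equals $c_0$. At overlap $k\ge e_*$ we have $|\Gamma-c_0|\le1\le N^{k-e_*}$. Lemma A.1 now applies, with constants depending only on $K$ and $|\mathcal Y|$.

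(b) Fix $B$, and suppose that all $H^{x,y}_{A,B}$ with $1\le|A|\le r(B)$ vanish on $\mathcal Z$. By hypothesis they vanish identically.

For a letter $u$, the derivative of $H^{x,y}_{\emptyset,B}$ at $\mu$ in the direction $u-\mu$ is a sum of terms with $|A|=1$. It is therefore zero. These directions span the tangent space, so $H^{x,y}_{\emptyset,B}$ is a constant $V(y|x_B)$.

For $|A|=r(B)$ and all $\mu$, it follows that

$$W(y|x_B,x_A,\mu,\dots,\mu)=\sum_{C\subseteq A}H^{x,y}_{C,B}(\mu)=V(y|x_B).$$

By the first fact, $W_{A\cup B}=V$ for every such $A$. This contradicts the definition of $r(B)$, so $e(W)\le e_*(W)$. Part (a) and Theorem 3.1 give the reverse inequality.

(c) If a nonzero polynomial $P$ vanishes on $\mathcal Z$, then $\omega(P^2)\ge2$. Lemma 3.1, proved in Note E, gives a symmetric channel with $e\ge2$. Every symmetric channel has $W_C=W$ for all $C$, and so has $e_*=1$. ∎

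### D. Proof of Theorem 3.3

Let $c=\max(K_1,\lceil K/q\rceil)$.

*Upper bound.* Suppose $r(B)>\max(1,K-c)$. Every word $x$ has a set $C$ of $c$ positions that either lie in one class or carry one letter. Put $A=[K]\setminus(B\cup C)$, so that $|A|\le K-c$. Permutations of the positions outside $A\cup B$ leave $W(y|x)$ unchanged. By (8),

$$W(y|x)=W_{A\cup B}(y|x)=W_B(y|x_B).$$

This holds for all $x$, contradicting the dependence of $W$ on every input.

*Lower bound.* List the inputs class by class and deal them cyclically into $c$ blocks. Each block has at most $q$ inputs, all from different classes. To a block $k_1,\dots,k_j$ attach the alternating function

$$\det\big[\mathbb 1\{x_{k_i}=l\}\big]_{i,l\le j}\in\{0,\pm1\}.$$

Let $f$ be the product of these functions, and let $\bar f$ be its average over permutations within classes. Define $W(\pm1|x)=(1\pm\bar f(x))/2$.

To see that $W$ depends on every input, draw the inputs independently, using a law $\mu_i$ for class $i$. Then $E\bar f=Ef$ is a product of determinants in the $\mu_i$. Evaluation at point masses shows that each determinant is a nonzero polynomial depending on every $\mu_i$ that occurs in it. The product thus depends on every $\mu_i$. So $\bar f$ depends on some input of each class, and by invariance on all inputs.

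If $|A|<K-c$, then in each permuted copy of $f$ two inputs outside $A$ share a block. Symmetrizing outside $A$ therefore annihilates $\bar f$. Hence $W_A=1/2$, and $r(\emptyset)\ge K-c$. ∎

### E. Proofs for symmetric channels

*Proof of Lemma 3.1.* Let $W$ be symmetric. Fix $B$, $x_B$ and $y$, and write $F=H^{x,y}_{\emptyset,B}$ and $n=K-|B|$. Multilinearity gives, for $|A|=k$,

$$H^{x,y}_{A,B}(\mu)=\frac{(n-k)!}{n!}\,\mathrm D^kF(\mu)\big[(x_l-\mu)_{l\in A}\big].$$

These polynomials lie in the ideal generated by the order-$k$ partial derivatives of $F$. Conversely, taking differences in each $x_l$ recovers those derivatives. The minimum of $d$ over a set of generators depends only on the ideal.

The inner minimum in (4) is therefore the least value of $\omega(H^{x,y}_{\emptyset,B})$ over those polynomials that are nonconstant. At least one is nonconstant, by the first fact in Note C. This proves the upper bound.

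Conversely, let $1\le\deg F\le K$, and write $F(\mu)=E_{\mu^{\otimes K}}f$ with $f$ symmetric. For small $\epsilon>0$, put $W(\pm1|x)=\frac12\pm\epsilon f(x)$. This channel is symmetric and nonconstant, so it depends on all its inputs. The term $B=\emptyset$ in (4) equals $\omega(F)$. ∎

*Proof of Theorem 3.4.* The dense case follows from Theorem 3.2(b), so assume that $\mathcal Z$ is not dense.

If $\omega(F)=r\ge2$, then a nonzero first derivative of $F$ vanishes to order $r-1$ on $\mathcal Z$. Thus $(r-1)\hat\alpha\le\alpha_{r-1}\le K-1$, which is the upper bound.

For the lower bound, let $I$ be the homogeneous ideal of $\mathcal Z\subset\mathbb P^{q-1}(\mathbb C)$. It is radical, and its associated primes have height at most $q-1$. By the Zariski–Nagata theorem, the forms in the symbolic power $I^{(r)}$ are those vanishing to order $r$ on the Zariski closure of $\mathcal Z$, or equivalently on $\mathcal Z$. These conditions are real and linear, so the least degree in $I^{(r)}$ is $\alpha_r$.

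We use [16, Theorem 1.1]. It states that in a regular ring containing a field, if the associated primes of $I$ have height at most $h$, then

$$I^{(\ell(r+h-1))}\subseteq(I^{(r)})^\ell\qquad(\ell,r\ge1).$$

Hence $\ell\alpha_r\le\alpha_{\ell(r+q-2)}$. Letting $\ell\to\infty$ gives the Waldschmidt–Skoda inequality $\alpha_r\le(r+q-2)\hat\alpha$.

If $r=\lfloor K/\hat\alpha\rfloor-q+2$ is positive, then $\alpha_r\le K$. The corresponding polynomial has $\omega\ge r$, and Lemma 3.1 applies. If $r\le0$ there is nothing to prove. ∎

*Proof of Corollary 3.1.* Almost every real configuration is very general. The values in [13] are $\hat\alpha=1/c_m$ for $m\le9$. For $m\ge10$, [9] gives $\hat\alpha\ge\sqrt m$. A nonzero polynomial of degree at most $D$ with multiplicity $r$ at each point exists whenever $\binom{D+2}2>m\binom{r+1}2$, so $\hat\alpha\le\sqrt m$. Apply Theorem 3.4. ∎

### F. Proof of Lemma 4.1

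By analyticity, it suffices to show that the functions $u_i(z)=\Phi(t_i-z)$ are algebraically independent. Their derivatives lie in the differential field $\mathbb F$ generated over $\mathbb C$ by $z$, $\exp(-z^2/2)$ and the functions $\exp(t_iz)$.

The Kolchin–Ostrowski theorem [17] concerns antiderivatives of elements of $\mathbb F$, in an extension with the same constants. It states that if they are algebraically dependent over $\mathbb F$, then a nontrivial constant linear combination of them lies in $\mathbb F$. Suppose that $\sum_ic_iu_i\in\mathbb F$, and let $j$ be the largest index with $c_j\ne0$.

As $z\to+\infty$, this sum is $c_ju_j(z)$ up to an exponentially small relative error. Up to such an error, every nonzero element of $\mathbb F$ has the form $R(z)\exp(bz^2+b'z)$, with $R$ rational and $b,b'$ real.

It follows that the Mills ratio $\Phi(-\zeta)/\Phi'(\zeta)$ agrees with a rational function up to an exponentially small relative error. Its asymptotic series is $\sum_k(-1)^k(2k-1)!!\,\zeta^{-2k-1}$, which diverges for every $\zeta$. The expansion of a rational function converges for large $\zeta$, a contradiction. ∎

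### G. Proof of Theorem 4.2

**Step 1: reduction to a weighted order.** By the chain rule, the local ideal generated by the derivatives of $F$ of orders $1,\dots,k$ is unchanged by an analytic change of coordinates. We may therefore compute $\omega$ in any local coordinates at $\gamma(0)$.

For $q=2$, use the coordinate $z$. If $F-F(\gamma(0))$ vanishes to order $i$, then $\omega(F)=1+a(i-1)$, because $a<1$. The largest possible $i$ is $K$. This proves (a).

For $q=3$, write points of the simplex by their cumulative probabilities $(\eta_1,\eta_2)$. Define analytic coordinates $(\xi,w)$ by

$$\eta_1=\Phi(t_1-\xi),\qquad w=\eta_2-\Phi(t_2-\xi),$$

so that $\gamma(z)=(z,0)$. Expand a nonzero polynomial as $F=\sum c_{ij}(\xi-z)^iw^j$, and set

$$v_z(F)=\min\{ai+j:c_{ij}\ne0\}.$$

This weighted order is additive over products. At $z=0$,

$$\omega(F)=\min\{l+j+a(i-l):\ c_{ij}\ne0,\ 0\le l\le i,\ l+j\ge1\}.$$

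The best choice is $l=0$ if $j\ge1$, and $l=1$ if $j=0$. So $v_0(F)\le\omega(F)\le v_0(F)+1$ whenever $F(\gamma(0))=0$. Adding a constant does not change $\omega$. By Lemma 3.1, and by taking powers of a fixed polynomial, the limit $\sigma(a)$ exists and

$$\sigma(a)=\sup_{\deg F\ge1}\frac{v_0(F)}{\deg F}.\tag{9}$$

Complex coefficients give the same supremum, since the condition $v_0(F)\ge\kappa$ is real and linear.

That condition consists of $\kappa^2/(2a)+O(\kappa)$ equations. There are $\binom{K+2}2$ coefficients in degree at most $K$, so $\sigma(a)\ge\sqrt a$.

**Step 2: the exceptional thresholds.** Subtracting $z_0$ from both thresholds replaces $v_0$ by $v_{z_0}$ in (9).

Fix a degree bound and a finite set of pairs $(i,j)$. The linear map from $F$ to the corresponding coefficients $c_{ij}$ depends analytically on $z\in\mathbb R$. Its rank takes its largest value outside a discrete set. Let $\mathcal E$ be the union of these discrete sets. It is countable and does not depend on $a$. From now on, let $z_0\notin\mathcal E$.

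**Step 3: the upper bound.** We differentiate a moving curve, an idea due to Xu [18] and Ein and Lazarsfeld [19]. By additivity, it suffices to consider an irreducible $F$ of degree $D$ with $v_{z_0}(F)=\kappa>0$.

Since the ranks in Step 2 are constant near $z_0$, $F$ extends to an analytic family $F_z$ of degree $D$ with $v_z(F_z)\ge\kappa$. Normalize one coefficient of the polynomial $F_z$ to be identically $1$. The family is not constant, since otherwise $F$ would vanish on an arc of $\gamma$, contrary to Lemma 4.1.

Irreducibility is an open condition. We can thus choose $z$ near $z_0$ such that $F_z$ is irreducible and $\dot F=\partial_zF_z$ is nonzero. The polynomial $\dot F$ has degree at most $D$, and its normalized coefficient is zero. It is therefore coprime to $F_z$. Differentiating the expansion of $F_z$ gives $v_z(\dot F)\ge\kappa-a$.

The local intersection number of two germs is at least the product of their weighted orders divided by the product of the two weights. For integer weights $p,p'$, substitute $p$-th and $p'$-th powers for the coordinates. This multiplies the intersection number by $pp'$ and reduces the claim to the usual bound by the product of multiplicities. Other weights follow by scaling and continuity. Bézout's theorem now gives

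$$\kappa(\kappa-a)\le aD^2.\tag{10}$$

If $\kappa\ge1$, then $\kappa-a\ge(1-a)\kappa$, and (10) gives $\kappa^2/D^2\le a/(1-a)$.

If $\kappa<1$, then $\kappa=ai$ for an integer $i<1/a$. The case $i=1$ gives $\kappa^2/D^2\le a^2$. For $i\ge2$, both $F_z$ and $\dot F$ lie in the ideal $(w,(\xi-z)^{i-1})$, so Bézout's theorem gives $D^2\ge i-1$. Since $i^2/(i-1)$ increases for $i\ge2$,

$$\frac{\kappa^2}{D^2}\le\frac{a^2i^2}{i-1}\le\frac a{1-a}.$$

This proves (5).

If $a=1/k^2$, then $n=\kappa/a$ is an integer, and (10) reads $n(n-1)\le k^2D^2$. Hence $n\le kD$, and $\sigma(a)=1/k$.

**Step 4: the staircase.** We use the following theorem of [15]. At a very general smooth formal curve germ in the complex plane, give weight $1$ to a coordinate along the curve and weight $t$ to its equation. The supremum of weighted order divided by degree, over nonconstant polynomials, is

$$\hat\mu(t)=\begin{cases}\min(g_{n-1}t,\ g_{n+1})/g_n,&(g_n/g_{n-1})^2\le t\le(g_{n+1}/g_n)^2,\ n\ge1,\\(1+t)/3,&\varphi^4\le t\le7.\end{cases}$$

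The Gaussian germ need not be very general. We show that for $t\le7$ it has the same value.

By Lemma 4.1, the monomials of degree at most $D$ restrict to linearly independent analytic functions on $\gamma$. Their Wronskian is not identically zero, so it is nonzero at $z_0\notin\mathcal E$. Taking $D=1,2$, we find that lines meet the germ to order at most 2, and conics to order at most 5. A very general germ has the same property.

Consider any germ with this property. A conic with contact 5 exists by counting coefficients. It is irreducible, because a pair of lines has contact at most 4. A projective transformation takes it to $V=U^2$, and takes the germ to

$$V=U^2+c_5U^5+c_6U^6+O(U^7),\qquad c_5\ne0.$$

A scaling $(U,V)\mapsto(cU,c^2V)$ makes $c_5=1$. Next apply

$$(U',V')=\Big(\frac{U+bV}{L},\ \frac VL\Big),\qquad L=1+2bU+b^2V.$$

We have $V'-U'^2=(V-U^2)/L^2$, and $U=U'+bU'^2+O(U'^3)$ on the germ. This transformation therefore replaces $c_6$ by $c_6+b$. Taking $b=-c_6$ gives the classical normal form

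$$V=U^2+U^5+O(U^7).$$

For $1\le t\le7$, the terms $O(U^7)$ have weight at least $t$ and do not affect the weighted order. Nor does the choice of coordinate along the curve or of its local equation. Projective transformations preserve the degree of a form and multiply its local equation by a unit. All such germs thus have the same supremum, namely $\hat\mu(t)$.

Our weights are $(a,1)$, so (9) gives $\sigma(a)=a\hat\mu(1/a)$ for $1/7\le a<1$. This is (6). ∎
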